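# Positive false discovery rate control with fewer observations than covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that many responses are regressed on the same $p$ covariates, each with its own unknown error variance, and that the responses with nonzero regression effects are to be identified at a given positive false discovery rate (pFDR). Chi (2007) found the minimum sample size per null for $F$ tests, which always exceeds $p$. We find the minimum over all scale invariant tests, with its exact constant, for a Gaussian design and random effects spread over about $k$ covariates. At a fixed signal-noise ratio, it is the smaller of two thresholds. One has order $p^{1/3}$ and does not depend on the distribution of the effects. The other is $\sqrt k$ times a logarithmic factor determined by that distribution, and does not depend on the pFDR level. The transition is near $k=p^{2/3}$, rather than at the familiar $k=\sqrt p$. We also obtain the exact asymptotics when the power must be at least $e^{-t}$, with $t\to\infty$. These connect the two thresholds to the classical detection boundary. For weak and dense normal effects, we determine when the sample size of the $F$ test cannot be improved.

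## 1. Introduction

When many null hypotheses are screened and only the rejected ones are followed up, a natural measure of error is the positive false discovery rate, $\mathrm{pFDR}=E[R_0/R\mid R>0]$. Here $R$ counts the rejected nulls and $R_0$ the rejected true nulls [19]. Unlike the FDR [3], the pFDR cannot always be made small. If the test statistic has a bounded likelihood ratio, the pFDR has a positive floor, whatever rejection rule is used [7].

Chi [4] asked how many observations per null are needed to bring this floor below a target level. For $t$ tests with a small signal-noise ratio $r$, the answer has order $1/r$, whereas a fixed power requires order $1/r^2$. For regression on $p$ covariates, he showed that $F$ tests need $p+n_*$ observations, where $n_*\ge1$, and $n_*$ stays bounded if $p\to\infty$ at a fixed signal-noise ratio. Later work treated the usual $t$ statistic for nonnormal data [5], and the power available in parametric models of fixed dimension [6].

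The result on $F$ tests raises a question that does not seem to have been considered. Are the first $p$ observations a cost of pFDR control, or only a cost of the $F$ test? If the latter, how does the minimum sample size really depend on $p$?

The theory of signal detection gives an upper bound. Suppose the design is Gaussian, the variance is unknown, $k$ coefficients are nonzero, and the signal-noise ratio is fixed. Then testing with fixed error probabilities takes about $\min(k\ln p,\sqrt p)$ observations; see [11, 14, 20], and [1] for known variance. The rate of convergence of the testing risk is studied in [18], and the dependence of Gaussian separation rates on prescribed error probabilities in [15]. These results do not give the minimum for pFDR control. That minimum depends on the supremum of a likelihood ratio, and hence on samples of exponentially small probability.

We show that, with no requirement on power, the answer is
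$$
\min\bigl(\sqrt k\times\text{a logarithmic factor},\ p^{1/3}\bigr).
$$
We find the constants, as well as the additional cost of a prescribed vanishing power. The tests that attain the minimum are well known. One is the $t$ test for a single covariate, and the other is the quadratic score test of [12]. The main work is to show that no test does better.

### 1.1. Setup and basic approach

Let the covariate vectors be iid $N(0,I_p)$. Denote by $X$ the $N\times p$ matrix whose rows are the first $N$ of them, and by $X_1,\dots,X_p$ its columns. The design is drawn once, is known, and is shared by all the nulls. The data for the null $H_i$ are
$$
Y_i=X\beta_i+\sigma_iZ_i,\qquad Z_i\sim N(0,I_N).
$$
We use a random effects model. Each null is false with probability $\pi\in(0,1)$. If $H_i$ is true, then $\beta_i=0$. If it is false, then $\beta_i/\sigma_i$ is a copy of $b=(b_1,\dots,b_p)^T$, where
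$$
b_j=\frac{\delta}{\sqrt k}B_jV_j,\qquad B_j\sim\text{Bernoulli}(k/p),\qquad V_j\sim G. \tag{1.1}
$$
Here $1\le k\le p$, and all the sources of randomness are independent. The distribution $G$ is fixed and symmetric, with no atom at 0. For $V\sim G$, we assume $EV^2=1$ and $Ee^{c_0V^2}<\infty$ for some $c_0>0$. Since $E|Xb|^2=N\delta^2$, the parameter $\delta$ has the same meaning as in [4, Section 3]. We keep the label "false" on the event $b=0$, whose probability is at most $e^{-k}$.

The $\sigma_i$ are unknown and unrelated, so $H_i$ is tested through $U_i=Y_i/|Y_i|$. By the Hunt–Stein theorem [16, Section 8.5], this loses nothing if size and power are to be guaranteed for all $\sigma_i$. Given $X$, under a true null, $U_i$ has the uniform distribution $P_0$ on the unit sphere. Under a false null, it has a distribution $P_1$ with a continuous density $L=dP_1/dP_0$.

A test is a function $\varphi$ from the sphere to $[0,1]$, applied to every $U_i$. It may depend on $X$ and on the parameters in (1.1). Its power is $P_1\varphi=\int\varphi\,dP_1$, and by [19], given $X$,
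$$
\mathrm{pFDR}=\frac{(1-\pi)P_0\varphi}{(1-\pi)P_0\varphi+\pi P_1\varphi}.
$$
Thus $\mathrm{pFDR}\le\alpha$ if and only if
$$
P_1\varphi/P_0\varphi\ge Q:=(1-\alpha)(1-\pi)/(\alpha\pi).
$$
We fix $\alpha$ and $\pi$ with $Q>1$.

For $t\in(0,\infty]$, let $N_*$ be the smallest $N$ for which some test with $P_0\varphi>0$ has $\mathrm{pFDR}\le\alpha$ and power at least $e^{-t}$. Put
$$
\rho_N(t)=\sup\{P_1\varphi/P_0\varphi:\ P_0\varphi>0,\ P_1\varphi\ge e^{-t}\}.
$$
Since a test may ignore observations,
$$
\rho_N(t)<Q\ \Longrightarrow\ N_*>N,\qquad \rho_N(t)>Q\ \Longrightarrow\ N_*\le N. \tag{1.2}
$$
The criterion of [4] is $t=\infty$, for which $\rho_N(\infty)=\sup L$. In this case the lower bound also applies to procedures that use all the $U_i$ jointly [7].

Both $N_*$ and $\rho_N(t)$ are functions of the design, and their limits are taken in probability. The density $L$ is a mixture over exponentially many supports. Our approach is to write it as a single Fourier integral, whose integrand is a product over the independent columns of $X$. This allows $L$ to be compared with the likelihood ratio of a normal model in moments of order as high as $N\ln p$, which is enough to control its supremum.

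**Notation.** Write
$$
\epsilon=\frac kp,\qquad \gamma=\frac{\delta^2}{1+\delta^2},\qquad M(z)=Ee^{zV},\qquad W=\frac{XX^T}{p}-I_N.
$$
Let $\ell>0$ solve $M(\ell)=ep/k$. The letters $c$ and $C$ denote positive constants that may change from line to line. By the convexity of $\ln M$, we have $c\le\ell\le C\ln p$.

### 1.2. Outline of other sections

Section 2 gives the minimum sample size for fixed $\delta$, followed by examples. Section 3 treats dense normal effects with $\delta\to0$ and compares the result with that for $F$ tests. Section 4 is a summary. The technical proofs are in the Appendix.

## 2. Multiple tests for regression with many covariates

### 2.1. Main results

For $r\in(0,\infty]$, define
$$
x(r)=\sqrt{1-e^{-2r}},\qquad
y(r)=\begin{cases}2\sqrt r,& r\le1/4,\\ 2-e^{1/2-2r},& r>1/4,\end{cases}
$$
and for real $N>0$, define
$$
A_1(N)=N\sqrt{\gamma/k}\;x(t/N),\qquad A_2(N)=\frac{\gamma N^{3/2}}{2\sqrt p}\;y(t/N).
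$$
Both $x(r)/\sqrt r$ and $y(r)/\sqrt r$ are nonincreasing. Therefore,
$$
A_1(N)/\sqrt N\ \text{ and }\ A_2(N)/\sqrt N\ \text{ are nondecreasing in }N. \tag{2.1}
$$
Let $N_1$ and $N_2$ be the unique solutions to
$$
A_1(N_1)=\ell,\qquad A_2(N_2)=\ln Q.
$$

**Theorem 2.1.** *Fix $\delta>0$. Let $p\to\infty$ and $t=t_p\to\infty$, where $t=\infty$ is allowed. If*
$$
\min(N_1,N_2)(\ln p)^2=o(k), \tag{2.2}
$$
*then $N_*/\min(N_1,N_2)\to1$ in probability.*

Since $x(r)$ and $y(r)$ both have order $\sqrt{r\wedge1}$,
$$
N_1\asymp\max\bigl(\ell\sqrt k,\ k\ell^2/t\bigr),\qquad N_2\asymp\max\bigl(p^{1/3},\sqrt{p/t}\bigr). \tag{2.3}
$$
Thus (2.2) holds if $k/(\ln p)^6\to\infty$ and $t/(\ln p)^4\to\infty$. It also holds for every $t\to\infty$ if $k\ge\sqrt p(\ln p)^2$. The case $t=\infty$ answers the question in the Introduction.

**Corollary 2.1.** *Fix $\delta>0$, and suppose $k/(\ln p)^6\to\infty$. With no requirement on power, in probability,*
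$$
N_*\sim\min\left\{\ell\sqrt{\frac k\gamma},\ \left(\frac{p(\ln Q)^2}{\gamma^2}\right)^{1/3}\right\}.
$$

**Remark.** (1) If $t=o(\min(N_1,N_2))$, then Theorem 2.1 reads
$$
N_*\sim\frac1\gamma\min\left\{\frac{k\ell^2}{2t},\ \sqrt{\frac pt}\,\ln Q\right\}.
$$

(2) A test with power $e^{-t}$ makes one true discovery per $e^t/\pi$ nulls on average. Thus $t$ can be regarded as the logarithm of the number of nulls available. The order $p^{1/3}$ is a limit that no number of nulls can overcome, and reaching it through $N_2$ requires $t$ of order at least $p^{1/3}$. For smaller $t$, the gain of $N_2$ over $\sqrt p$ is a factor of order $\sqrt t$.

### 2.2. Preliminaries

If $Y\sim N(0,\Sigma)$, then the density of $Y/|Y|$ with respect to $P_0$ is
$$
(\det\Sigma)^{-1/2}(u^T\Sigma^{-1}u)^{-N/2}. \tag{2.4}
$$
We use the following facts about the design.

(F1) If $N\le p$, then with probability at least $1-2e^{-r^2/2}$, all the singular values of $X$ are within $\sqrt N+r$ of $\sqrt p$. The upper bound also holds for $N>p$ [9, Theorem II.13].

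(F2) If $N\to\infty$ and $N/p\to0$, then the empirical spectral distribution of $H=\sqrt{p/N}\,W$ converges in probability to the semicircle law on $[-2,2]$ [2]. Together with (F1), this implies that the extreme eigenvalues of $H$ converge in probability to $\pm2$.

(F3) $\operatorname{tr}W$ has mean 0 and variance $2N/p$.

### 2.3. Proofs of the main results

Theorem 2.1 follows from two propositions, which are proved in the Appendix. In both, $\delta$ is fixed, $t\to\infty$, and $N=N_p$ is a sequence of integers such that
$$
\ln p=o(N),\qquad N(\ln p)^2=o(k),\qquad N^2=o(p). \tag{2.5}
$$

**Proposition 2.1.** *If $\limsup A_1(N)/\ell<1$ and $A_2(N)=O(1)$, then*
$$
\rho_N(t)=e^{A_2(N)}+o_P(1).
$$

**Proposition 2.2.** *If $\liminf A_1(N)/\ell>1$ and $k/p\to0$, then $\rho_N(t)\to\infty$ in probability.*

The value in Proposition 2.1 is approached by rejecting for large $|X^TU_i|^2$. The test for Proposition 2.2 rejects for large $X_1^TU_i/|X_1|$. The cut-offs of these tests do not involve $k$, $\delta$ or $G$.

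*Proof of Theorem 2.1.* Put $N_0=\min(N_1,N_2)$. By (2.3), $N_0\ge c\min(\sqrt k,p^{1/3})$ and $N_0=o(\sqrt p)$. With (2.2), the first bound gives $k/(\ln p)^2\to\infty$, and hence $N_0/\ln p\to\infty$. So (2.5) holds whenever $N\asymp N_0$.

Fix a small $\eta>0$. For $N=\lfloor(1-\eta)N_0\rfloor$, (2.1) gives
$$
A_1(N)\le\sqrt{1-\eta}\,\ell,\qquad A_2(N)\le\sqrt{1-\eta}\,\ln Q.
$$
By Proposition 2.1, $\rho_N(t)<Q$ with probability tending to 1.

Next let $N=\lceil(1+\eta)N_0\rceil$. By passing to subsequences, assume that $N_1/N_2$ has a limit in $[0,\infty]$. If the limit is at most 1, then $\liminf A_1(N)/\ell>1$ and $\sqrt k\le CN_1=o(\sqrt p)$, so Proposition 2.2 applies. If the limit exceeds 1, then for all small $\eta$,
$$
\limsup A_1(N)/\ell<1,\qquad \sqrt{1+\eta}\,\ln Q\le A_2(N)=O(1),
$$
so Proposition 2.1 applies. In either case, $\rho_N(t)>Q$ with probability tending to 1. The theorem follows from (1.2). □

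### 2.4. Examples

**Example 2.1** (Effects of equal size). Let $V=\pm1$ and $t=\infty$. If $k/p\to0$, then $\ell\sim\ln(p/k)$, so
$$
N_1\sim\sqrt{k/\gamma}\,\ln(p/k).
$$
The two thresholds cross at $k\asymp p^{2/3}/(\ln p)^2$.

**Example 2.2** (Normal effects). Let $G=N(0,1)$ and $t=\infty$. Then
$$
N_1=\sqrt{(2k/\gamma)\ln(ep/k)},
$$
and the thresholds cross at $k\asymp p^{2/3}/\ln p$. Thus, for sparse effects, the shape of $G$ affects even the order of $N_*$.

The form of $N_1$ can be understood from [4, Corollary 2.1]. If the other covariates are regarded as noise, one covariate has signal-noise ratio about $V\sqrt{\gamma/k}$ with probability $\epsilon$, and 0 otherwise. That corollary suggests a maximum likelihood ratio of about $1-\epsilon+\epsilon M(N\sqrt{\gamma/k})$. Theorem 2.1 shows that, in the sparse phase, combining covariates gives no first order improvement.

**Example 2.3** (Polynomial scales). Let $k=p^\kappa$ and $t=p^\tau$, with $0<\kappa\le1$ and $\tau>0$. Then
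$$
\frac{\ln N_*}{\ln p}\to\min\left\{\max\Bigl(\frac\kappa2,\ \kappa-\tau\Bigr),\ \max\Bigl(\frac13,\ \frac{1-\tau}2\Bigr)\right\}.
$$
The transition is at $\kappa=\min\{(1+\tau)/2,\,2/3\}$. As $\tau\downarrow0$, the exponent tends to $\min(\kappa,1/2)$, which is that of the classical detection boundary.

The two phases also differ in how the minimum pFDR decreases with $N$. For $\kappa$ below the transition, the propositions show that it tends to the trivial value $1-\pi$ at $N\sim(1-\eta)N_1$, and to 0 at $N\sim(1+\eta)N_1$. For $\kappa$ above the transition and $N\asymp N_2$, it decreases gradually, being
$$
\frac{1-\pi}{1-\pi+\pi e^{A_2(N)}}+o_P(1).
$$

## 3. Weak effects and comparison with $F$ tests

### 3.1. Main result

Let $\delta\to0$ and $p\to\infty$. By [4, Theorem 3.1(b)], the minimum total sample size per null for $F$ tests with noncentrality $N\delta^2$ is asymptotic to the positive root $N_F$ of
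$$
\delta^2N(N-p)=2p\ln Q.
$$
For dense normal effects, the minimum over all tests is given by a similar equation.

**Theorem 3.1.** *Let $k=p$, $G=N(0,1)$ and $t=\infty$. If $\delta\to0$ and $p\to\infty$, then $N_*/N_0\to1$ in probability, where $N_0$ is the positive root of*
$$
\delta^2N\bigl(N+2\sqrt{Np}\bigr)=2p\ln Q.
$$

The three regimes in [4] therefore compare as follows.

a) If $\delta^2p\to0$, then $N_*\sim N_F\sim\sqrt{2p\ln Q}/\delta$.

b) If $\delta^2p$ has a finite positive limit, then $N_*/N_F$ has a limit in $(0,1)$.

c) If $\delta^2p\to\infty$, then $N_*\sim(p(\ln Q)^2/\delta^4)^{1/3}=o(p)$, while $N_F\sim p$.

### 3.2. Proof

Note that $N_0\to\infty$. Let $N\asymp N_0$ and $\omega=N/p+2\sqrt{N/p}$, so that $\gamma N\omega=O(1)$. By (F1) and $W\ge-I$, we have $\|W\|\le(1+o_P(1))\omega$.

Also, $\lambda_{\max}(W)\ge(1-o_P(1))\omega$. Along a subsequence with $N/p\to0$, this follows from (F2). If $N/p$ has a finite positive limit, it follows from the Marčenko–Pastur law [17]. If $N/p\to\infty$, it follows from $\lambda_{\max}(W)\ge|X_1|^2/p-1$.

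Given $X$, the density $L$ is (2.4) with $\Sigma=I+\gamma W$. Hence, by (F3),
$$
\begin{aligned}
\ln\sup L&=\frac N2\ln(1+\gamma\lambda_{\max}(W))-\frac12\ln\det(I+\gamma W)\\
&=\frac\gamma2\bigl(N\lambda_{\max}(W)-\operatorname{tr}W\bigr)+O_P(N\gamma^2\omega^2)
=\frac{\delta^2N\omega}2+o_P(1).
\end{aligned}
$$
Take $N\sim(1\pm\eta)N_0$ and apply (1.2). □

## 4. Summary

The need for more observations than covariates is a property of the $F$ test and not of pFDR control. At a fixed signal-noise ratio, order $p^{1/3}$ observations per null are sufficient, and they are necessary unless the effects involve fewer than about $p^{2/3}$ covariates. In the dense phase, the minimum depends on $\alpha$ and $\pi$ but not on the shape of the effect distribution. In the sparse phase, the reverse holds.

The results concern random effects and a Gaussian design. They are not minimax statements over the coefficients. Theorem 2.1 also leaves out the cases where (2.2) fails, such as bounded $k$, or $k\ll\sqrt p$ with $t$ of order $\ln p$.

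## Appendix: Mathematical Proofs

### A1. Proofs of the propositions

#### A1.1. Notation and lemmas

Assume (2.5) throughout. All the estimates are uniform for $\delta$ in a compact subset of $(0,\infty)$. Put
$$
a=\frac\delta{\sqrt k},\qquad \lambda=\sqrt{\frac N{1+\delta^2}},\qquad \theta=a\lambda=\sqrt{\frac{\gamma N}k},\qquad q(u)=\frac N2u^TWu.
$$
By (2.5), $\theta\ln p\to0$. Let $\Omega$ be the event that
$$
\|W\|\le3\sqrt{N/p},\qquad |\operatorname{tr}W|\le N/\sqrt p,\qquad \max_j\bigl||X_j|-\sqrt N\bigr|\le3\sqrt{\ln p}.
$$
By (F1), (F3) and Gaussian concentration, its probability tends to 1. Given $\eta\in(0,1/3)$, define the subset of the sphere
$$
\mathcal G=\{u:\ \theta\max_j|X_j^Tu|\le(1-\eta)\ell\}.
$$

Let $s$ be $a^2$ times the sum of a Poisson($k$) number of iid copies of $V^2$, independent of $X$. Then $Es=\delta^2$ and $\operatorname{Var}s=O(1/k)$. On $\Omega$, let $\tilde L$ be the density of the direction of a vector whose law, given $s$ and $X$, is $N(0,(1+s)I+\delta^2W)$.

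On $\Omega$, both $\operatorname{tr}W$ and $N\|W\|^2$ tend to 0. Expanding the logarithm of (2.4) therefore gives, uniformly in $u$,
$$
\tilde L(u)=(1+o(1))\,E_s\exp\{\delta^2q(u)/(1+s)\}. \tag{A1.1}
$$
The expectation is increasing in $q$. It equals $e^{\gamma q}+o(1)$ uniformly for bounded $q$, and is at most $e^{\delta^2q}$ for $q\ge0$.

The first lemma is the main estimate. The norm $\|\cdot\|_m$ is the $L^m$ norm with respect to the law of $X$.

**Lemma A1.1.** *a) Suppose $m=m_p\ge1$ satisfies*
$$
m\le CN\ln p,\qquad (m\wedge N)N^2\le Cp,\qquad (m\wedge N)\theta^2\le C\ell^2. \tag{A1.2}
$$
*Then, uniformly over nonrandom unit vectors $u$,*
$$
\bigl\|(L(u)-\tilde L(u))\mathbf 1\{\Omega,\ u\in\mathcal G\}\bigr\|_m\to0.
$$
*b) Let $L_v$ be the density, given $X$, of the direction of $Xb+Z+v$, where $Z\sim N(0,I_N)$. If $r_p\to0$, then $e^{-\lambda u^Tv}L_v(u)\to1$ in probability, uniformly over nonrandom $u$ and $v$ with $|u|=1$ and $|v|\le r_p$.*

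**Lemma A1.2.** *If $t<\infty$ and $A_1(N)\le(1-2\eta)\ell$, then $P_0(\mathcal G^c)+P_1(\mathcal G^c)=o_P(e^{-t})$.*

**Lemma A1.3.** *Suppose $t$ is finite, $t\to\infty$, and $t/N$ has a limit in $[0,\infty]$. There is $\eta'>0$ such that, with probability tending to 1,*
$$
P_0\{\gamma q>(1+\eta)A_2(N)\}\le e^{-(1+\eta')t},\qquad
P_0\{\gamma q\ge(1-\eta)A_2(N)\}\ge e^{-(1-\eta')t}.
$$

The lemmas are proved in Section A2.

#### A1.2. Proof of Proposition 2.1

Write $A_2=A_2(N)$ and $t_0=8N\ln p$. By passing to subsequences, assume that $t/N$ has a limit and that one of the following two cases holds for all $p$.

**Case 1: $t\le t_0$.** Take any $\eta$ so small that $A_1(N)\le(1-2\eta)\ell$ for large $p$. The assumptions on $A_1$ and $A_2$ imply (A1.2) with $m=t$. By Lemma A1.1 a), Fubini's theorem and Markov's inequality,
$$
\Delta:=\Bigl(\int_{\mathcal G}|L-\tilde L|^t\,dP_0\Bigr)^{1/t}=o_P(1).
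$$
For every test $\varphi$, Hölder's inequality gives
$$
\int_{\mathcal G}\varphi|L-\tilde L|\,dP_0\le\Delta(P_0\varphi)^{1-1/t}\le e\Delta\max(P_0\varphi,e^{-t}). \tag{A1.3}
$$

Let $\mathcal R_+=\{\gamma q>(1+\eta)A_2\}$. For fixed $u$, $q(u)$ has the law of $N(\chi_p^2-p)/(2p)$. Since $N^2=o(p)$, it follows that $\int e^{r\delta^2q}\,dP_0=O_P(1)$ for every fixed $r$. Choose $r$ with $(1+\eta')(1-1/r)>1$. By (A1.1), Hölder's inequality and Lemma A1.3,
$$
\int_{\mathcal R_+}\tilde L\,dP_0\le O_P(1)\,P_0(\mathcal R_+)^{1-1/r}=o_P(e^{-t}).
$$
Outside $\mathcal R_+$, we have $\tilde L\le e^{(1+\eta)A_2}+o(1)$. Combining these bounds with (A1.3) and Lemma A1.2, uniformly in $\varphi$,
$$
P_1\varphi\le\bigl(e^{(1+\eta)A_2}+o_P(1)\bigr)P_0\varphi+o_P(e^{-t}).
$$
If $P_1\varphi\ge e^{-t}$, the last term can be absorbed into the left side. Hence $\rho_N(t)\le e^{(1+\eta)A_2}+o_P(1)$.

Conversely, let $\mathcal R_-=\{\gamma q\ge(1-\eta)A_2\}$. By Lemma A1.3, $e^tP_0(\mathcal R_-)\to\infty$ in probability. By (A1.1), (A1.3) and Lemma A1.2,
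$$
P_1(\mathcal R_-)\ge\int_{\mathcal R_-\cap\mathcal G}L\,dP_0\ge\bigl(e^{(1-\eta)A_2}-o_P(1)\bigr)P_0(\mathcal R_-).
$$
In particular, this test meets the power requirement with probability tending to 1. Letting $\eta\downarrow0$ completes Case 1.

**Case 2: $t>t_0$.** The assumptions still hold if $t$ is replaced by $t_0$, and this changes $A_2$ by a factor $1+o(1)$. Since $\rho_N(t_0)\le\rho_N(t)\le\sup L$, it suffices to show that on $\Omega$,
$$
\sup L\le(1+o(1))\rho_N(t_0). \tag{A1.4}
$$
With $\mu=Xb$ and $R\sim\chi_N$, polar coordinates give
$$
L(u)=E_b\bigl[e^{-|\mu|^2/2}E_Re^{Ru^T\mu}\bigr].
$$
By Gaussian concentration for $R$, the quantity in brackets is at most $e^{\sqrt N|\mu|}$.

Let $\mathbf V=(V_1,\dots,V_p)$. On $\Omega$, $|\mu|\le2\delta\sqrt p\,|\mathbf V|$. So for large $p$, the event $|\mathbf V|>p^2$ contributes to $L(u)$ at most
$$
E\bigl[e^{c_0|\mathbf V|^2/2};\ |\mathbf V|>p^2\bigr]\le C^pe^{-c_0p^4/2}=o(1).
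$$
Off this event, $|\mu|\le p^3$.

Under the law of $R$ tilted by $e^{zR}$, integration by parts gives $ER^2-zER=N$, and so $ER\le\sqrt N+|z|$. Therefore, when $|\mu|\le p^3$, the logarithm of the quantity in brackets is $2p^6$-Lipschitz in $u$. As $\sup L\ge1$, it follows that $L\ge(1-o(1))\sup L$ within distance $p^{-7}$ of a maximizer of $L$.

The sphere can be covered by $(3p^7)^N$ caps of this radius. Hence this cap has $P_0$-measure at least $(3p^7)^{-N}$, and $P_1$-measure at least $e^{-t_0}$ for large $p$. Using it as the rejection region proves (A1.4). □

#### A1.3. Proof of Proposition 2.2

Choose $\eta\in(0,1/3)$ with $A_1(N)\ge(1+3\eta)\ell$ for large $p$. Write $x=x(t/N)$, and let
$$
\mathcal R=\{u:\ u^TX_1\ge(1-\eta)x|X_1|\}.
$$
Under $P_0$, the density of $u^TX_1/|X_1|$ at $r$ is at least $c\sqrt N(1-r^2)^{N/2}$. Integration over $[(1-\eta)x,x]$ gives
$$
P_0(\mathcal R)\ge c\eta\sqrt N\,x\,e^{-t}\ge e^{-t}
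$$
for large $p$, because $\sqrt Nx\to\infty$. Also $P_0(\mathcal R)>0$. It thus suffices to show that $P_1(\mathcal R)/P_0(\mathcal R)\to\infty$ in probability.

Condition on $X_1$. We may assume $\bigl||X_1|-\sqrt N\bigr|\le3\sqrt{\ln p}$. Then, for large $p$,
$$
\theta u^TX_1\ge\tau:=(1+\eta)\ell,\qquad u\in\mathcal R.
$$
Fix $K\ge2/c_0$, so that $\tau V\le c_0V^2$ when $V>K\ell$. Put $J=E[e^{\tau V};\,0\le V\le K\ell]$. Then $J\ge M(\tau)-C$. By the convexity of $\ln M$, we have $M(\tau)\ge(e/\epsilon)^{1+\eta}$. Since $\epsilon\to0$, it follows that $\epsilon J\to\infty$.

Let $L'_v$ be defined as in Lemma A1.1 b), using only the columns $X_2,\dots,X_p$. This reduced model has the same $a$ and $\epsilon$, with $\delta^2$ replaced by $\delta^2(1-1/p)$. Its value of $\lambda$ is some $\lambda'\ge\lambda$. Conditioning on $b_1$ gives
$$
L(u)\ge\epsilon\,E_V\bigl[L'_{aVX_1}(u);\ 0\le V\le K\ell\bigr].
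$$
For $V$ in this range, $|aVX_1|\le C\theta\ln p\to0$. By Lemma A1.1 b), the inequality
$$
L'_{aVX_1}(u)\ge e^{\tau V}/2
$$
holds with probability tending to 1, uniformly over $u\in\mathcal R$ and $V\in[0,K\ell]$.

Give $(u,V)$ the product of the probability measures $P_0(\cdot\mid\mathcal R)$ and $J^{-1}e^{\tau V}\mathbf 1\{0\le V\le K\ell\}G(dV)$. By Fubini's theorem, the measure of the pairs satisfying the inequality tends to 1 in probability. Therefore,
$$
P_1(\mathcal R)/P_0(\mathcal R)\ge(1-o_P(1))\,\epsilon J/2\to\infty.\qquad\square
$$

### A2. Proofs of the lemmas

#### A2.1. Proof of Lemma A1.1

Truncating the marginal statistics $X_j^Tu$ is a standard device in detection lower bounds [14], and the contour below is that of the saddlepoint method [8]. Fix $u$. None of the bounds will depend on it.

**Step 1: An integral formula.** For $w\in\mathbb R^N$, put $\zeta=\lambda u+iw$. Transposes are taken without complex conjugation. Suppose $Y$ has a continuous density $f$, and $\Psi(\zeta)=Ee^{\zeta^TY}$ exists and is integrable in $w$. Fourier inversion gives
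$$
f(ru)=(2\pi)^{-N}\int e^{-r\zeta^Tu}\Psi(\zeta)\,dw.
$$
Multiply by $r^{N-1}$ and integrate over $r>0$. Since $\operatorname{Re}\zeta^Tu=\lambda>0$, Fubini's theorem applies. The density of $Y/|Y|$ at $u$ is therefore
$$
c_N\int(\zeta^Tu)^{-N}\Psi(\zeta)\,dw,\qquad
c_N=\frac{2\pi^{N/2}\Gamma(N)}{(2\pi)^N\Gamma(N/2)}\le C\Bigl(\frac N{2\pi e}\Bigr)^{N/2}. \tag{A2.1}
$$
In this step, $\pi$ is the usual constant. Note that $|\zeta^Tu|\ge\lambda$.

Put $\xi_j=aX_j^T\zeta$ and $F=\delta^2\zeta^TW\zeta/2$. The functions $\Psi$ corresponding to $L$ and $\tilde L$ are, respectively,
$$
\Phi(\zeta)=e^{\zeta^T\zeta/2}\prod_{j=1}^p\bigl[1+\epsilon(M(\xi_j)-1)\bigr],\qquad \tilde\Phi(\zeta)=\Phi_0(\zeta)e^F,
$$
where
$$
\Phi_0(\zeta)=E_se^{(1+s)\zeta^T\zeta/2}=\exp\{\zeta^T\zeta/2+k(EM(\xi_1)-1)\}.
$$
These expectations exist for large $p$, because $\theta\to0$.

The measure $c_N|\zeta^Tu|^{-N}|\Phi_0(\zeta)|\,dw$ is dominated by
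$$
\nu(dw)=c_N\lambda^{-N}E_se^{(1+s)(\lambda^2-|w|^2)/2}\,dw.
$$
Let $T=(s-\delta^2)/(1+\delta^2)$. Gaussian integration and (A2.1) give
$$
\nu(\mathbb R^N)\le CE\exp\{(N/2)(T-\ln(1+T))\}.
$$
Since $T\ge-\gamma$, we have $T-\ln(1+T)\le C\min(T^2,|T|)$. Chernoff's bound for the compound Poisson variable $s$ gives $\Pr(|T|>r)\le2e^{-ck\min(r^2,r)}$. As $N=o(k)$, it follows that
$$
\nu(\mathbb R^N)\le C. \tag{A2.2}
$$

**Step 2: Large $w$.** On $\Omega$, the covariance matrices defining $\tilde L$ are at least $I/2$ for large $p$. Hence
$$
|\Phi(\zeta)|\le e^{-|w|^2/2}\Phi(\lambda u),\qquad |\tilde\Phi(\zeta)|\le e^{-|w|^2/4}\tilde\Phi(\lambda u).
$$
Also $k(Ee^{\theta^2V^2/2}-1)\le CN$, so $c_N\lambda^{-N}\tilde\Phi(\lambda u)\le e^{CN}$ on $\Omega$. We can therefore fix $K$ so large that, on $\Omega$,
$$
c_N\lambda^{-N}\int_{|w|>K\sqrt N}(1+|w|)(|\Phi|+|\tilde\Phi|)\,dw\le e^{-N}\left(1+\frac{\Phi(\lambda u)}{\tilde\Phi(\lambda u)}\right). \tag{A2.3}
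$$

**Step 3: The individual factors.** From now on, let $|w|\le K\sqrt N$. All the bounds are uniform in such $w$. The real and imaginary parts of $\xi_j$ are centered normal variables with variances at most $C\theta^2$.

Put
$$
g(z)=M(z)-1-z^2/2,\qquad h(r)=E[(1+V^4)e^{|rV|}].
$$
Since $M(z)=E\cosh(zV)$, for all complex $z$,
$$
|M(z)-1|\le Ch(\operatorname{Re}z)\min(1,|z|^2),\qquad |g(z)|\le Ch(\operatorname{Re}z)\min(|z|^2,|z|^4). \tag{A2.4}
$$
Write $h_j=h(\operatorname{Re}\xi_j)$. Because $h(r)\le Ce^{Cr^2}$ and $\theta\to0$, every fixed moment of $h_j$ is bounded for large $p$.

Define
$$
\mathcal E_j=\{\theta|X_j^Tu|\le(1-\eta)\ell,\ |X_j|\le2\sqrt N\}.
$$
All the $\mathcal E_j$ hold on $\{\Omega,\ u\in\mathcal G\}$. By (2.5),
$$
\Pr(\mathcal E_j^c)\le2e^{-c/\theta^2}+e^{-cN}=o(p^{-2}). \tag{A2.5}
$$
As $\ell\ge c$, we have $1+V^4\le Ce^{\eta\ell|V|/2}$. So on $\mathcal E_j$, by the convexity of $\ln M$,
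$$
\epsilon h_j\le C\epsilon M((1-\eta/2)\ell)\le C\epsilon^{\eta/2}. \tag{A2.6}
$$
On $\mathcal E_j$ we also have $|\xi_j|^2\le CN^2/k$, and therefore
$$
\epsilon|M(\xi_j)-1|\le C\epsilon^{\eta/2}\min(1,N^2/k)\le C(N^2/p)^{\eta/2}\to0.
$$

Using the principal logarithm, we can thus define
$$
D_j=\ln[1+\epsilon(M(\xi_j)-1)]-\epsilon\xi_j^2/2\quad\text{on }\mathcal E_j,
$$
and $D_j=0$ otherwise. The $D_j$ are iid. Put
$$
S=\sum_{j=1}^pD_j-kEg(\xi_1).
$$
Since $F=(\epsilon/2)\sum_j(\xi_j^2-E\xi_j^2)$,
$$
\Phi(\zeta)=\Phi_0(\zeta)e^Fe^S\qquad\text{on }\textstyle\bigcap_j\mathcal E_j. \tag{A2.7}
$$
Finally, $|\ln(1+z)-z|\le|z|^2$ for $|z|\le1/2$. With (A2.4) and (A2.6), this gives, on $\mathcal E_j$,
$$
|D_j-\epsilon g(\xi_j)|\le C\epsilon^2h_j^2|\xi_j|^4,\qquad |D_j|\le C\epsilon h_j\min(|\xi_j|^2,|\xi_j|^4). \tag{A2.8}
$$

**Step 4: Moments.** We show that
$$
\|e^S-1\|_{2m}\to0,\qquad \|e^F\mathbf 1_\Omega\|_{2m}\le C. \tag{A2.9}
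$$
By (A2.5), (A2.8) and the identity $p\epsilon^2\theta^4=\gamma^2N^2/p$,
$$
|ES|\le Cp\epsilon^2\theta^4+Ck\Pr(\mathcal E_1^c)^{1/2}\to0.
$$

Next, $m\theta^2\epsilon^{\eta/2}\to0$. To see this, note that (A1.2) gives $m\le C(m\wedge N)\ln p$. If $\epsilon<p^{-1/4}$, the claim follows from $m\theta^2\le C(\ln p)^3$. If $\epsilon\ge p^{-1/4}$, use
$$
(m\wedge N)N\le[(m\wedge N)N^2]^{2/3}\le Cp^{2/3},
$$
which gives $m\theta^2\le Cp^{-1/12}\ln p\to0$.

Fix $r\ge1$, and let $z$ be one of the four numbers $2mr(\pm1\pm i)$. By (A2.6), (A2.8) and the preceding paragraph, $|zD_1|\le o(1)|\xi_1|^2/\theta^2$, where the $o(1)$ is nonrandom. By (A2.8) and Hölder's inequality,
$$
E[|D_1|^2e^{|zD_1|}]\le C\epsilon^2\theta^8.
$$
Using independence and the inequality $e^v\le1+v+v^2e^{|v|}$ for real $v$,
$$
\ln Ee^{\operatorname{Re}(zS)}\le|z||ES|+C|z|^2p\epsilon^2\theta^8=o(m).
$$
The last step holds because
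$$
mp\epsilon^2\theta^8=\gamma^2\theta^4mN^2/p\le C\theta^4\ln p\to0.
$$
Summing over the four values of $z$ gives $Ee^{2mr|S|}\le4e^{o(m)}$, and so $\|e^{r|S|}\|_{2m}\le2+o(1)$. By convexity, $|e^S-1|\le e^{|S|}-1\le e^{r|S|}/r$. As $r$ is arbitrary, the first part of (A2.9) follows.

For the second part, suppose first that $m\ge N$. Then $N^3\le Cp$, so $|F|\le CN\|W\|\le C$ on $\Omega$. Now suppose $m<N$. The variable $\operatorname{Re}F$ is a sum of $p$ iid centered variables with subexponential norm at most $CN/p$. Since $mN/p\to0$,
$$
Ee^{2m\operatorname{Re}F}\le e^{Cm^2N^2/p}\le e^{Cm}.
$$
This proves (A2.9).

**Step 5: Conclusion.** Apply (A2.1) to $\Phi$ and $\tilde\Phi$. By (A2.7), Minkowski's inequality and the Cauchy–Schwarz inequality, the region $|w|\le K\sqrt N$ contributes to the norm in a) at most
$$
\nu(\mathbb R^N)\sup_{|w|\le K\sqrt N}\|e^F\mathbf 1_\Omega\|_{2m}\|e^S-1\|_{2m}.
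$$
This tends to 0 by (A2.2) and (A2.9). The remaining region contributes $O(e^{-N})$, by (A2.3) together with (A2.7) and (A2.9) at $w=0$. This proves a).

For b), note that $m=1$ satisfies (A1.2). By (A2.5), $\Pr(\Omega,\ u\in\mathcal G)\to1$. Also $q(u)\to0$ in probability. So a) and (A1.1) give $L(u)\to1$ in probability.

A shift by $v$ multiplies $\Phi(\zeta)$ by $e^{\lambda u^Tv}e^{iw^Tv}$, and $|e^{iw^Tv}-1|\le|w^Tv|$. The same bounds as above therefore give
$$
E\bigl[|e^{-\lambda u^Tv}L_v(u)-L(u)|;\ \Omega,\ u\in\mathcal G\bigr]\le C\int|w^Tv|\,\nu(dw)+Ce^{-N}|v|\le C|v|.
$$
The last inequality holds because $\nu$ has bounded mass and is a mixture of centered normal laws with covariance at most $I$. This proves b). □

#### A2.2. Proof of Lemma A1.2

Put $t'=(1+\eta)(t+\ln p)$ and $x'=x(t'/N)$. The function $x(r)^2$ is concave, vanishes at 0, and is at most $2r$. Hence
$$
\theta^2Nx'^2\le(1+\eta)\bigl(A_1(N)^2+2\theta^2\ln p\bigr).
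$$
Since $\sqrt{1+\eta}\,(1-2\eta)<1-\eta$, on $\Omega$ and for large $p$ we have $\theta x'\max_j|X_j|\le(1-\eta)\ell$. Therefore,
$$
\mathcal G^c\subset\bigcup_j\mathcal C_j,\qquad \mathcal C_j=\{u:\ |u^TX_j|>x'|X_j|\}.
$$
Under $P_0$, the variable $(u^TX_j)^2/|X_j|^2$ is $\text{Beta}(1/2,(N-1)/2)$, which is stochastically smaller than $\text{Beta}(1,(N-1)/2)$. Thus
$$
P_0(\mathcal C_j)\le(1-x'^2)^{(N-1)/2}=e^{-t'(1-1/N)}.
$$

Under a false null, condition on $b$ and $X_j$, and average over the other columns. Then $Xb+Z\sim N(b_jX_j,\sigma^2I)$ for some $\sigma\ge1$. If $|X_j|\le2\sqrt N$, the likelihood ratio of this law to $N(0,\sigma^2I)$ has $L^r$ norm at most $\exp\{2(r-1)a^2NV_j^2\}$. For fixed $r>1$, this has bounded expectation, because $a^2N\to0$. By Hölder's inequality, with $r$ large enough,
$$
E[P_1(\mathcal C_j);\ \Omega]\le Ce^{-t'(1-1/N)(1-1/r)}\le Ce^{-(1+\eta/2)(t+\ln p)}.
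$$
The same bound holds for $P_0(\mathcal C_j)$. The sum over $j$ is $O(e^{-t}p^{-\eta/2})$, and Markov's inequality completes the proof. □

#### A2.3. Proof of Lemma A1.3

Note that $\gamma q(u)/A_2(N)=u^THu/y(t/N)$. By passing to further subsequences, we may assume that the convergences in (F2), as well as $\operatorname{tr}H/\sqrt N\to0$, hold almost surely. Fix such a sequence of matrices.

Theorem 1.6 of Guionnet and Maïda [13] evaluates rank one spherical integrals for real symmetric matrices whose spectral distributions and extreme eigenvalues converge. For the semicircle law with extreme eigenvalues tending to $\pm2$, it states that
$$
\frac1N\ln\int e^{N\tau u^THu}\,P_0(du)\to
\begin{cases}\tau^2,&|\tau|\le1/2,\\ 2|\tau|-\frac12\ln(2|\tau|)-\frac34,&|\tau|>1/2.\end{cases}
$$
The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [10, Theorem 2.3.6], $u^THu$ satisfies a large deviations principle with speed $N$ and the even rate function
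$$
I(v)=\begin{cases}v^2/4,&0\le v\le1,\\ \frac14-\frac12\ln(2-v),&1<v<2,\\ \infty,&v\ge2.\end{cases}
$$
This function is continuous and strictly increasing on $[0,2)$, and $I(y(r))=r$. The lemma follows if $t/N$ has a finite positive limit.

If $t/N\to\infty$, then $y(t/N)\to2$. The first set in the lemma is eventually empty, and the second has measure at least $e^{-CN}$. So the lemma holds in this case as well.

Finally, suppose $t/N\to0$. Put $v=2(1\pm\eta)\sqrt{t/N}$. Let $\mu_i$ be the eigenvalues of $H$, let $Z_i$ be iid $N(0,1)$, and put $T=\sum_i(\mu_i-v)Z_i^2$. Then $P_0\{u^THu\ge v\}=\Pr(T\ge0)$. For each real $\tau$, Taylor expansion gives
$$
\frac1{Nv^2}\ln Ee^{\tau vT}=-\frac1{2Nv^2}\sum_i\ln\bigl(1-2\tau v(\mu_i-v)\bigr)\to-\tau+\tau^2.
$$
Here we used $v\to0$, $\operatorname{tr}H=o(Nv)$ and $\operatorname{tr}H^2/N\to1$. By the Gärtner–Ellis theorem with speed $Nv^2\to\infty$,
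$$
\ln\Pr(T\ge0)\sim-Nv^2/4=-(1\pm\eta)^2t.
$$
This gives both bounds. □

## References

[1] Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39**, 2533–2556.

[2] Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* **16**, 863–875.

[3] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **57**, 289–300.

[4] Chi, Z. (2007). Sample size and positive false discovery rate control for multiple testing. *Electron. J. Stat.* **1**, 77–118.

[5] Chi, Z. (2007). On the asymptotic of likelihood ratios for self-normalized large deviations. arXiv:0709.1506.

[6] Chi, Z. (2008). Data volume and power of multiple tests with small sample size per null. arXiv:0810.4071.

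[7] Chi, Z. and Tan, Z. (2008). Positive false discovery proportions: intrinsic bounds and adaptive control. *Statist. Sinica* **18**, 837–860.

[8] Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25**, 631–650.

[9] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

[10] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[11] Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

[12] Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *J. R. Stat. Soc. Ser. B* **68**, 477–493.

[13] Guionnet, A. and Maïda, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* **222**, 435–490. Theorem numbering follows arXiv:math/0406121.

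[14] Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**, 1476–1526.

[15] Kim, I. (2026). High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

[16] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

[17] Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.

[18] Mukherjee, R. and Sen, S. (2020). On minimax exponents of sparse testing. arXiv:2003.00570.

[19] Storey, J. D. (2003). The positive false discovery rate: a Bayesian interpretation and the $q$-value. *Ann. Statist.* **31**, 2013–2035.

[20] Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6**, 38–90.
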